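# Formation Size Under Communication Constraints: A Critical Path Loss Exponent for Lattice Formations With a Maneuvering Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how the transmit power needed to hold a formation grows with its size, over all codes and controllers. Second-order agents form a $d$-dimensional lattice of side $L$, know their own states, and follow a leader with unknown bounded acceleration. The disturbances are small relative to the spacing tolerance. The agents communicate under a peak power constraint over Gaussian channels, whose gains decay with the actual distances with path loss exponent $\psi$. For missions of $H\ge C\sqrt L$ steps and one band per agent, we prove that a power of order $\ln H$ holds formations of every size with probability at least $1/2$ if and only if $\psi\le 2d+\frac12$. Above this threshold, the minimum power grows as $L^{\gamma}$ with $\gamma=\min\{\psi-2d-\frac12,\ \frac{\psi}{2}-d\}$, up to a factor $L^{o(1)}\ln H$. The same threshold and exponent hold when all agents interfere in one sufficiently wide band with random phases known at the receivers, provided $\psi>d$. For a platoon, the threshold is $\psi=5/2$.

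## I. Introduction

### A. Motivation and Related Work

Multi-agent systems (MASs) that keep a formation by radio face a circular constraint. Their accuracy depends on the links, and the links depend on the distances being controlled.

Chen, Cong, Zhou, Cheng, and Wang [1] studied this coupling for second-order agents with unique bands. For fixed-length packets decoded link by link, they showed that the guaranteed communication radius has a maximum as a function of the transmission time. They then derived admissible data rates and a power control strategy, leaving source coding and interference open.

Those limits concern one architecture. The underlying question is which formations a given power can hold when every code and every controller is allowed. Two lines of research address parts of it.

- **Control of large formations.** Local interaction limits string stability and coherence [2]–[4]. Farnam and Sarlette [5] proved an impossibility result that covers homogeneous nonlinear controllers with relative measurements and perfect finite-range communication. A radio signal has no finite range, however, so such results do not decide the wireless case. Studies with physical link models, such as [6], [7], give sufficient conditions for particular designs.

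- **Communication in large networks.** Hierarchical cooperation improves throughput scaling [8], and its delay was studied in [9]. Collaborative beamforming accelerates broadcast [10]. Information velocity describes the speed of a bit along a chain of noisy links [11], [12]. In these works, a late message does not move the nodes or change the channels.

In a formation, the two problems interact. If a follower at distance $r$ learns of a maneuver after $t$ steps, its error is of order $t^2$. Once $t^2$ is much larger than $r$, the formation tears. The decisive question is thus whether information can travel a distance $r$ in $O(\sqrt r)$ steps.

### B. Contributions

We consider lattice formations with a leader at one corner, exact knowledge of each agent's own state, and a peak power constraint. Let $\theta=\psi-2d$.

- **Limits for all schemes.** With unique bands and $0<\theta<1$, information needs time at least of order $r^\theta/P$ to travel a distance $r$ at power $P\ge1$ while the formation holds. For $\theta>1/2$, a sufficiently large formation tears under a constant acceleration of the leader, whatever the bandwidth and the control authority (Theorems 1 and 2).

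- **A matching integrated design.** Groups of agents pool receptions that are too weak to decode individually, and the leader's trajectory is passed outward at decreasing resolution. For $\theta\le1/2$ and sufficiently small disturbances, the probability that any spacing constraint fails within $H$ steps is at most $CHe^{-P}$, uniformly in the formation size (Theorem 3).

- **The minimum power.** For such disturbances and missions of polynomial length $H\ge C\sqrt L$, the minimum power is $L^{\gamma+o(1)}$ when $\psi>d$, where
$$
\gamma=\begin{cases}0,&\psi\le 2d+\frac12,\\ \psi-2d-\frac12,&2d+\frac12<\psi<2d+1,\\ \frac\psi2-d,&\psi\ge 2d+1.\end{cases}\tag{1}
$$
Interference in a sufficiently wide shared band with random phases does not change (1) (Theorem 4).

Several ingredients come from earlier work. The comparison of information flow with percolation is due to Evans and Schulman [13] and Polyanskiy and Wu [14]. The propagation exponent $\psi-2d$ is known for long-range first-passage percolation [15] and for quantum lattices [16], [17]. Our percolation estimate is a discrete-time version of a bound in [15], proved by renormalization in the style of [18]. Our recursive cooperation follows the pattern of [8], [16].

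To our knowledge, the threshold $2d+\frac12$ and the law (1) are new, as is the protocol attaining the propagation exponent over noisy links with unknown, motion-dependent gains.

### C. Article Organization

Section II states the model and two problems. Section III derives the fundamental limits. Section IV constructs the design and determines the minimum power. Section V concludes, and the appendices contain the longer proofs.

### D. Notation

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Mutual information $I(\cdot\,;\cdot)$ and relative entropy $D(\cdot\|\cdot)$ are in nats.

A *cube* of side $\ell$ and index $\kappa\in\mathbb N_0^d$ is the set $\ell\kappa+\{0,\dots,\ell-1\}^d$, where $\ell$ is a power of two. Two cubes of equal side are *adjacent* if their indices satisfy $|\kappa-\kappa'|=1$.

Positive constants $c,C$ may change from line to line. They depend on the dimensions, on $\psi$, and on the auxiliary parameters of each statement. In Theorems 2 and 4 they may also depend on $a$ and $\varepsilon$. They never depend on $L,H,P,m$, or the scheme.

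## II. System Model and Problem Description

### A. System Model

The agents are indexed by $\mathcal V=\{0,\dots,L-1\}^d$, where $L=2^J$ and $J\ge1$. They move in $\mathbb R^n$ with $n\ge d$. The desired offset of agent $i$ is $\Delta_i=(i,0)\in\mathbb R^n$.

We take the lattice spacing and the sampling period as units. The dynamics are those of [1]:
$$
\begin{aligned}p_{i,k+1}&=p_{i,k}+v_{i,k}+\tfrac12u_{i,k}+w^p_{i,k},\\ v_{i,k+1}&=v_{i,k}+u_{i,k}+w^v_{i,k},\end{aligned}\tag{2}
$$
with $p_{i,0}=\Delta_i$ and $v_{i,0}=0$.

Agent $0$ is the leader, and its input is exogenous. A *disturbance* consists of the leader's inputs and all process noises. It is fixed in advance, is unknown to the agents, and satisfies
$$\|u_{0,k}\|,\ \|w^p_{i,k}\|,\ \|w^v_{i,k}\|\le a$$
for a given $a>0$.

Each step provides $m\ge1$ real channel uses, so $m$ measures the bandwidth. Agent $i$ transmits $x_{i,k}\in\mathbb R^m$ with $\|x_{i,k}\|^2\le P$. The amplitude gain from $i$ to $j$ is
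$$g_{j,i,k}=\|p_{i,k}-p_{j,k}\|^{-\psi/2},\qquad\psi>0.$$
The gains are not revealed to the agents. We consider two channel models, with independent standard Gaussian noise vectors $z$.

- **Model U (unique bands).** For each $i\ne j$, agent $j$ receives
$$y_{j,i,k}=g_{j,i,k}x_{i,k}+z_{j,i,k}.$$
A link of length $r$ has capacity $\frac m2\log_2(1+Pr^{-\psi}/m)$ bits per step, which is the capacity formula of [1].

- **Model S (shared band).** Agent $j$ receives
$$y_{j,k}=\sum_{i\ne j}g_{j,i,k}F_{j,i,k}x_{i,k}+z_{j,k}.$$
The matrices $F_{j,i,k}$ are diagonal, with independent uniform $\pm1$ entries. They are revealed to agent $j$ together with $y_{j,k}$. This is the real-valued form of the phase fading model in [8].

**Definition 1 (Scheme).** The information set $\mathcal I_{i,k}$ contains the states of agent $i$ up to step $k$, everything it received before step $k$, and a common random seed. A *scheme* specifies every $x_{i,k}$, and every $u_{i,k}$ with $i\neq0$, as a measurable function of $\mathcal I_{i,k}$.

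This definition covers arbitrary source coding, channel coding, relaying, power control, and motion control.

**Remark 1.** If all agents were controlled and knew their own states, each could track a prearranged trajectory without communicating. The exogenous leader is what makes a limit valid for all schemes possible.

### B. Problem Description

The position formation error is $\delta_{i,j,k}=p_{i,k}-p_{j,k}-(\Delta_i-\Delta_j)$. Fix a tolerance $\varepsilon\in(0,\frac12]$.

**Definition 2 (Lifetime).** The formation *holds* at step $k$ if
$$\|\delta_{i,j,k}\|\le\varepsilon|i-j|\quad\text{for all }i,j\in\mathcal V.\tag{3}$$
The lifetime $\tau$ is the first step at which (3) fails.

By the triangle inequality, (3) says exactly that every spacing error between neighbors is at most $\varepsilon$. While it holds,
$$c_1|i-j|^{-\psi/2}\le g_{j,i,k}\le c_2|i-j|^{-\psi/2},\tag{4}$$
where $c_1=(\sqrt d+\frac12)^{-\psi/2}$ and $c_2=2^{\psi/2}$. The gains from step $\tau$ onward play no role.

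**Definition 3 (Minimum Power).** $P^*(L,H)$ is the infimum of the powers $P$ for which some scheme achieves $\Pr(\tau>H)\ge\frac12$ under every disturbance.

**Problem 1 (Fundamental Limits).** Find lower bounds on the formation error and on $P^*(L,H)$ that hold for all schemes.

**Problem 2 (Integrated Design).** Construct a code and a controller that attain these bounds.

## III. Analysis of Fundamental Limits

We first bound the information gained in one step, then its spread through the lattice, and finally the formation error.

The analysis uses the *clipped system*, in which each gain is replaced by
$$\min\{g_{j,i,k},\ c_2|i-j|^{-\psi/2}\}.$$
By (4), when both systems are driven by the same randomness, they have the same lifetime and the same states up to and including step $\tau$.

For $\theta>0$, set $\hat\theta=\theta$ in Model U. In Model S, let $\hat\theta$ be any fixed number in $(0,\theta)$.

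### A. Analysis of a Single Step

A weak Gaussian channel passes only a small fraction of what its input reveals about a message.

**Lemma 1 (Contraction).** *Let $B$ be finite-valued and let $U$ be a random vector. Let $(B,U)$, $F$, and $z$ be independent, with $z$ standard Gaussian, and put $Y=(F,\mu(U,F)+z)$. Suppose that for every value $u$,*
$$\mathbb E\,e^{\lambda\|\mu(u,F)\|^2}\le(1-2\lambda\Gamma)^{-1/2},\qquad0\le\lambda<\tfrac1{2\Gamma}.\tag{5}$$
*Then $I(B;Y)\le\min\{1,48\Gamma\}\,I(B;U)$.*

*Proof:* See Appendix A.

### B. Property of the Information Radius

Lemma 1 allows weak links to be replaced by perfect links that are rarely open. The next lemma bounds the distance such links can cover.

**Lemma 2 (Random Paths).** *Let $\hat\theta>0$ and $Q\ge1$. Let $R_{i,k}\ge0$, for $i\in\mathbb Z^d$ and $k\in\mathbb N_0$, be independent, with*
$$\Pr(R_{i,k}>\ell)\le Q\ell^{-d-\hat\theta}\qquad(\ell\ge1).$$
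*A path is a sequence of sites with $|i_{k+1}-i_k|\le R_{i_k,k}$. Let $\beta,\eta\in(0,1)$ with $\beta\le\hat\theta$. There is $c>0$, independent of $Q$, with the following property. If $1\le t\le c(rQ^{-1/\hat\theta})^\beta$, then the probability that some $t$-step path from a given site reaches distance $r$ is at most $\eta$.*

*Proof:* See Appendix B.

**Proposition 1 (Information Radius).** *Let $\theta>0$, $P\ge1$, and $\beta,\eta\in(0,1)$ with $\beta\le\hat\theta$. Consider the clipped system without process noise. At step $0$, give the leader a message $B$ that is uniform on $\{1,\dots,M\}$, and let its inputs be a function of $B$. Then every scheme satisfies*
$$I(B;\mathcal I_{j,t})\le\eta\ln M$$
*whenever*
$$1\le t\le c\big(|j|\,P^{-1/\hat\theta}\big)^\beta.\tag{6}$$

*Proof:* See Appendix C.

### C. Fundamental Limits of Accuracy and Power

**Theorem 1 (Fundamental Limit of Accuracy).** *Let $\theta,P,\beta,\eta$ be as in Proposition 1, and let $M=\lceil4^{1/\eta}\rceil$. There is $c>0$ such that, for every scheme and every $j,t$ satisfying (6), some constant acceleration of the leader gives*
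$$\Pr\Big(\tau\ge t,\ \|\delta_{j,0,t}\|<\frac{at^2}{4M}\Big)\le\eta.$$

*Proof:* Set the process noises to zero. Let the leader accelerate by $aB/M$ along the first axis, with $B$ uniform on $\{1,\dots,M\}$. Its possible positions at step $t$ are at least $at^2/(2M)$ apart. On the stated event, the one nearest to $p_{j,t}-\Delta_j$ therefore identifies $B$.

The event has the same probability in the clipped system. Fano's inequality and Proposition 1, applied with $\eta/2$, bound this probability by
$$\frac{I(B;\mathcal I_{j,t})+\ln2}{\ln M}\le\eta.$$
The bound holds on average over $B$, and hence for some value of $B$. ∎

**Theorem 2 (Fundamental Limits of Power).** *The following statements hold in both models, for every $m$.*

*(i) Let $\frac12<\beta<1$, $\beta\le\hat\theta$, $\eta\in(0,1)$, and $P\ge1$. Put*
$$\hat\gamma=\hat\theta\Big(1-\frac1{2\beta}\Big),\qquad r=\lceil CP^{1/\hat\gamma}\rceil.$$
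*If $L>r$, then for every scheme some constant acceleration of the leader gives $\Pr(\tau>C'\sqrt r)\le\eta$. The constant $C'$ depends only on $a,\varepsilon,\eta$.*

*(ii) If $\psi>d$, then $P^*(L,H)\ge c\ln H$ for all $L$ and all $H\ge C$.*

*Proof:* (i) Take $j$ with $|j|=r$. Let $t$ be the least integer with $at^2/(4M)>\varepsilon r$, so that $t\le C'\sqrt r$. Condition (6) holds once
$$r^{\beta-1/2}\ge(C'/c)P^{\beta/\hat\theta},$$
which is true for large $C$. If $\tau>t$, then $\|\delta_{j,0,t}\|\le\varepsilon r<at^2/(4M)$. Theorem 1 now gives the claim.

(ii) See Appendix D. ∎

Thus, for $\theta>\frac12$, each power level supports a largest formation size. Beyond that size, the formation is likely to fail within a time polynomial in $P$.

## IV. Integrated Design of Formation Control and Communication

The design has two layers. The communication layer moves one bit between adjacent cubes. The control layer needs only a bounded number of bits per period at each spatial scale.

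Throughout this section, **in Model S we assume $\psi>d$, and the design requires $m\ge P$.** Every transmitted entry is $0$ or $\pm\sqrt{P/m}$.

### A. Communication Design

Two adjacent cubes of side $\ell$ are joined by $\ell^{2d}$ links, each with power gain at least of order $\ell^{-\psi}$. Together, these links deliver enough energy for one bit in about $\ell^\theta/P$ steps.

This energy is spread over many receivers, which must add their observations through the same noisy network. We perform the addition modulo one, so that the slowest exchanges carry only a bounded number of digits.

**Proposition 2 (Cooperative Transfer).** *Let $\nu>0$, $\vartheta=\max\{\theta,\nu\}$, and $\Lambda\ge1$. Suppose the gains are non-random and satisfy (4); they may be time-varying and unknown. Let $\mathcal A,\mathcal A'$ be adjacent cubes of side $\ell$. A bit known to all of $\mathcal A$ can be delivered to all of $\mathcal A'$, with failure probability at most $e^{-\Lambda}$, in a fixed number of steps*
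$$t_*(\ell,\Lambda)\le C\Big(\frac{\Lambda\ell^{\vartheta}}P+\ell^\nu\Big).\tag{7}$$
*Only agents in $\mathcal A\cup\mathcal A'$ take part. The other agents may transmit simultaneously, with entries bounded by $\sqrt{P/m}$.*

*Proof:* See Appendix E.

### B. Formation Control Design

Partition the agents into the *shells*
$$\mathcal S_0=\{0\},\qquad\mathcal S_s=\{i\in\mathcal V:2^{s-1}\le|i|<2^s\},\quad1\le s\le J.$$
Fix $\beta\in(0,\frac12]$ and a positive integer $T_*$. For $s\ge1$, define the periods and delays
$$T_s=T_*2^{\lceil\beta s\rceil},\qquad D_s=T_1+\dots+T_s,$$
with $D_0=0$. There is an integer $G$, depending only on $\beta$, such that $D_s\le GT_s$.

*Samples.* Put $q_0(t)=p_{0,t}$, with $p_{0,t}=0$ for $t\le0$. For $s\ge1$ and $t\in T_s\mathbb Z$, let $q_s(t)$ be $q_{s-1}(t)$ rounded to the grid $aT_s^2\mathbb Z^n$.

Shell $\mathcal S_{s-1}$ computes $q_s(t)$. For $t>0$, it sends this sample to $\mathcal S_s$ during $[t+D_{s-1},t+D_s)$. We call this *link $s$*. The intervals of successive samples on a link are disjoint.

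*References.* For each $s$, extrapolate the samples by
$$\zeta_l=(G+\tfrac52)\,q_s\big((l-G-1)T_s\big)-(G+\tfrac32)\,q_s\big((l-G-2)T_s\big).$$
For $0\le\lambda\le1$, define the quadratic spline
$$\xi_s\big((l+\lambda)T_s\big)=\tfrac12(1-\lambda)^2\zeta_{l-1}+(\tfrac12+\lambda-\lambda^2)\zeta_l+\tfrac12\lambda^2\zeta_{l+1}.\tag{8}$$
This piece uses no sample later than $(l-G)T_s$. Hence every agent of $\mathcal S_s$ can compute both $\xi_s$ and $\xi_{s+1}$ causally.

*Control law.* Agent $i\in\mathcal S_s$ tracks
$$f_i=\Big(2-\frac{|i|}{2^{s-1}}\Big)\xi_s+\Big(\frac{|i|}{2^{s-1}}-1\Big)\xi_{s+1}$$
by applying
$$u_{i,k}=\ddot f_i(k)+\big(f_i(k)+\Delta_i-p_{i,k}\big)+\tfrac32\big(\dot f_i(k)-v_{i,k}\big).\tag{9}$$
Here $\ddot f_i(k)$ is the constant second derivative on $(k,k+1)$.

**Lemma 3 (Accuracy Under Correct Delivery).** *Each sample can be encoded in at most $C$ bits. If all samples arrive correctly and on time, then*
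$$\|\delta_{i,j,k}\|\le CaT_*^2|i-j|,\qquad\|\delta_{i,0,k}\|\le CaT_*^2|i|^{2\beta},\qquad\|u_{i,k}\|\le Ca.$$
*The constant $C$ depends only on $n$ and $\beta$.*

*Proof:* See Appendix F.

### C. Integrated Design

Correct delivery preserves the geometry, and the geometry preserves the gains needed for correct delivery. The next theorem closes this loop.

**Theorem 3 (Integrated Design).** *Let $\beta\in(0,\frac12]$. There is $a_0=a_0(n,d,\psi,\beta)>0$ such that, for $a\le a_0\varepsilon$, schemes with the following guarantees exist. The guarantees hold for every disturbance and every $H$.*

*(i) If $\theta\le\beta$ and $P\ge1$, then for every $L$,*
$$\Pr(\tau\le H)\le CHe^{-P}.$$

*(ii) If $\theta>\beta=\frac12$ and $P\ge L^{\theta-1/2}$, then*
$$\Pr(\tau\le H)\le CHL^{-1/2}\exp\big(-PL^{1/2-\theta}\big).$$

*(iii) If $\theta>\beta=\frac12$, $\sigma>0$, $L\ge L_0(\sigma)$, and $P\ge L^{\theta/2+\sigma}$, then*
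$$\Pr(\tau\le H)\le CHL^{d}\exp\big(-PL^{-\theta/2-\sigma}\big).$$

*In each case, outside an event with the stated probability bound, we also have $\|u_{i,k}\|\le Ca$ and $\|\delta_{i,0,k}\|\le Ca|i|^{2\beta}$ for all $i$ and all $k\le H$.*

*Proof:* See Appendix G.

Combining the limits with the design answers Problems 1 and 2.

**Theorem 4 (Critical Path Loss Exponent).** *Let $0<a\le a_0(n,d,\psi,\frac12)\,\varepsilon$. In Model U, the following statements hold for every $m$.*

*(i) If $\psi\le2d+\frac12$, then $P^*(L,H)\le\ln H+C$ for all $L$ and $H\ge1$. If also $\psi>d$, then $P^*(L,H)\ge c\ln H$ for $H\ge C$.*

*(ii) If $2d+\frac12<\psi<2d+1$, then for large $L$ and $H\ge C\sqrt L$,*
$$cL^{\theta-1/2}\le P^*(L,H)\le CL^{\theta-1/2}\ln\big(H/\sqrt L\big).$$

*(iii) If $\psi\ge2d+1$, then as $L\to\infty$ with $H\ge C\sqrt L$,*
$$L^{\theta/2-o(1)}\le P^*(L,H)\le L^{\theta/2+o(1)}\ln H.$$

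*In Model S with $\psi>d$, the lower bounds hold for every $m$, with $L^{\theta-1/2-o(1)}$ in (ii). Each upper bound holds whenever $m$ is at least that bound.*

*Proof:* For the upper bounds, apply Theorem 3 with $\beta=\frac12$. Choose $P$ so that the failure probability is at most $\frac12$.

The lower bound in (i) is Theorem 2(ii). For the other lower bounds, apply Theorem 2(i) with $\eta=\frac14$ and $P=cL^{\hat\gamma}$. For small $c$ and large $L$, we have $P\ge1$ and $r<L$. Hence $P^*(L,H)\ge cL^{\hat\gamma}$ for $H\ge C'\sqrt L$.

If $\theta<1$, take $\beta=\hat\theta$, which gives $\hat\gamma=\hat\theta-\frac12$. If $\theta\ge1$, let $\beta\uparrow1$. In Model S, let $\hat\theta\uparrow\theta$ as well, keeping $\beta\le\hat\theta$. The constant $C'$ does not change in these limits. ∎

**Remark 2.** The accuracy exponent is also optimal. Consider Model U with $0<\theta\le\frac12$, sufficiently small $a$, and $P=\ln H+C$. Theorem 3 with $\beta=\theta$ gives an error $O(ar^{2\theta})$ at distance $r$ from the leader. By Theorem 1, an error of order $ar^{2\theta}/P^2$ cannot be avoided when $1\le cr^\theta/P\le H$.

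**Remark 3.** Decoding link by link is polynomially more expensive. A packet of at least one bit, sent below capacity, needs at least $\max\{1,r^\psi/P\}$ steps for a hop of length $r$. For $\psi\ge1$, packets therefore advance by at most $P^{1/\psi}$ per step. Covering a distance $L$ in $O(\sqrt L)$ steps in this way requires $P\ge cL^{\psi/2}$.

### D. Examples

Table I compares (1) with the requirement in Remark 3.

**Table I. Growth exponent of the required power in $L$**

| | $\psi=2$ | $\psi=2.5$ | $\psi=2.8$ | $\psi=4$ | $\psi=5$ |
|---|---|---|---|---|---|
| Link-by-link packets (lower bound) | 1 | 1.25 | 1.4 | 2 | 2.5 |
| Optimal, platoon ($d=1$) | 0 | 0 | 0.3 | 1 | 1.5 |
| Optimal, planar formation ($d=2$) | 0 | 0 | 0 | 0 | 0.5 |

In free space, a platoon of any length needs the same order of power as a single pair of vehicles on the same mission. At $\psi=4$, the power for a platoon grows essentially linearly with its length, while a planar formation remains scalable. These are scaling statements, and the constants in the design have not been optimized.

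## V. Conclusion

For lattice formations of second-order agents that follow a maneuvering leader under small bounded disturbances, scalability is decided by the path loss exponent. Up to and including $\psi=2d+\frac12$, cooperation holds formations of every size with a power logarithmic in the mission length. Above this value, no scheme does, and (1) gives the growth of the minimum power. Interference in a wide band with random phases leaves these conclusions unchanged.

The subpolynomial and logarithmic gaps in Theorem 4 remain open, as does the case of a narrow shared band. Further questions concern average power constraints, irregular geometries, and agents with only relative measurements.

## Appendix A: Proof of Lemma 1

By data processing, we may assume $\Gamma\le1/48$. Let $\rho$ be the law of $U$, and let $\rho_b$ be its law given $B=b$. Write
$$\rho_b-\rho=\delta(\rho'-\rho''),$$
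where $\delta$ is the total variation distance and $\rho',\rho''$ are probability measures. Take $U'\sim\rho'$ and $U''\sim\rho''$, independent of $F$.

Fix $F$, and put $\bar\mu=\mathbb E_\rho\,\mu$ and $W=\mathbb E_\rho\|\mu\|^2$. Let $\phi$ be the standard Gaussian density. By Jensen's inequality, the output density under $\rho$ is at least $e^{-W/2}\phi(y-\bar\mu)$.

Put $\alpha'=\mu(U',F)-\bar\mu$ and $\alpha''=\mu(U'',F)-\bar\mu$. We use the identity
$$\int\frac{\phi(y-\alpha')\phi(y-\alpha'')}{\phi(y)}\,dy=e^{\alpha'\cdot\alpha''}.$$
Together with $D\le\chi^2$ and the Cauchy–Schwarz inequality, it bounds the divergence between the two output laws by
$$\delta^2e^{W/2}\,\mathbb E\big[e^{\|\alpha'\|^2}+e^{\|\alpha''\|^2}-2e^{\alpha'\cdot\alpha''}\big].\tag{10}$$

Let $Z=\|\mu(U',F)\|^2+\|\mu(U'',F)\|^2+W$. Each exponent in the bracket has absolute value at most $2Z$. Thus (10) is at most
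$$2\delta^2\,\mathbb E\big[e^{Z/2}(e^{2Z}-e^{-2Z})\big]\le2\delta^2\,\mathbb E\big[e^{4Z}-1\big].$$

Now average over $F$. Convexity and (5) with $\lambda=12$ give
$$\mathbb Ee^{4Z}\le(1-24\Gamma)^{-1/2}\le1+24\Gamma.$$
The divergence is therefore at most $48\Gamma\delta^2$. By Pinsker's inequality, this is at most $24\Gamma D(\rho_b\|\rho)$. Averaging over $b$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

All balls are closed balls in the maximum norm. For real $\ell\ge1$, an *$(\ell,T)$-crossing at $o\in\mathbb R^d$* is a $T$-step path that starts within distance $\ell$ of $o$ and leaves the ball of radius $2\ell$ about $o$. Its existence depends only on the variables $R_{i,k}$ with $|i-o|\le2\ell$.

Let $\varphi(\ell,T)$ be the supremum, over centers and starting times, of the probability that a crossing exists. A union bound gives
$$\varphi(\ell,1)\le3^dQ\ell^{-\hat\theta}.$$

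Since $\beta<1$, there is an integer $M\ge2$ with $K:=M^{1/\beta}\ge5(M+2)$. We claim that, for a constant $A\ge3^d$,
$$\varphi(K\ell,MT)\le A\big(\varphi(\ell,T)^2+QT\ell^{-\hat\theta}\big).\tag{11}$$

Choose coordinates so that the center and the starting time are zero. Except with probability $MT(5K\ell)^dQ\ell^{-d-\hat\theta}$, we have $R_{i,k}\le\ell$ for all $|i|\le2K\ell$ and $k<MT$. Suppose this holds and a $(K\ell,MT)$-crossing exists.

For $1\le b\le M+2$, put
$$r_b=(\lfloor K\rfloor+5b)\ell\in(K\ell,2K\ell].$$
Let $t_b$ be the first time the path has norm at least $r_b$. At that time, its norm is less than $r_b+\ell$. Round each coordinate toward zero to a multiple of $\ell$. This gives a point $o_b\in\ell\mathbb Z^d$ within distance $\ell$ of the path, with $|o_b|=r_b$.

The balls of radius $2\ell$ about the points $o_b$ are disjoint. The path has left the $b$th ball by time $t_{b+1}$.

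At most $M-1$ of the $M+1$ intervals $[t_b,t_{b+1}]$ contain a multiple of $T$ in their interior. At least two therefore lie in windows of the form $[lT,(l+1)T]$. Since paths may stand still, they give two $(\ell,T)$-crossings in disjoint balls.

For fixed centers and windows, these two events are independent. Each has at most $M(4K+1)^d$ choices of center and window. This proves (11).

We may assume $\eta\le1/(2A)$. Put
$$\ell_0=(2AQ/\eta)^{1/\hat\theta},\qquad\ell_u=K^u\ell_0.$$
Since $M\le K^{\hat\theta}$, we have $QM^u\ell_u^{-\hat\theta}\le\eta/(2A)$. Induction in (11) gives $\varphi(\ell_u,M^u)\le\eta$ for all $u\ge0$.

Given $t$, choose $u$ with $t\le M^u<Mt$. If $t\le(r/(2K\ell_0))^\beta$, then $2\ell_u<r$. A path that reaches distance $r$ then gives an $(\ell_u,M^u)$-crossing. ∎

## Appendix C: Proof of Proposition 1

*Step 1: Splitting by distance.* For $0\le v<J$, define the ring
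$$\mathcal R_{j,v}=\{i\in\mathcal V:2^v\le|i-j|<2^{v+1}\}.$$
Fix a step $k$, and let $U_{j,v}=(g_{j,i,k}x_{i,k})_{i\in\mathcal R_{j,v}}$, with clipped gains. Then
$$\|U_{j,v}\|^2\le CP2^{-v(d+\theta)}.$$

In Model U, let $Y_{j,v}$ collect the signals that $j$ receives from this ring. Since $e^{x}\le(1-2x)^{-1/2}$, condition (5) holds with $\Gamma_v=CP2^{-v(d+\hat\theta)}$.

In Model S, choose $\sigma_v^2$ proportional to $2^{-v(\theta-\hat\theta)}$, with sum one. Then $\sigma_v^2\ge c2^{-v(\theta-\hat\theta)}$. Write $z_{j,k}=\sum_v\sigma_vz_v$ with independent standard Gaussian vectors $z_v$. Let $Y_{j,v}$ consist of the fading signs of the ring and
$$\sigma_v^{-1}\sum_{i\in\mathcal R_{j,v}}g_{j,i,k}F_{j,i,k}x_{i,k}+z_v.$$
The actual reception is a function of $(Y_{j,v})_v$.

For a fixed input, the coordinates of the mean $\mu$ are independent Rademacher sums. Their variances $V_l$ add up to at most $\Gamma_v=CP2^{-v(d+\hat\theta)}$. With an auxiliary standard Gaussian vector $z'$,
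$$\mathbb Ee^{\lambda\|\mu\|^2}=\mathbb Ee^{\sqrt{2\lambda}\,z'\cdot\mu}\le\prod_l(1-2\lambda V_l)^{-1/2}\le(1-2\lambda\Gamma_v)^{-1/2}.$$
Thus (5) holds in both models. Put $\pi_v=\min\{1,48\Gamma_v\}$.

*Step 2: Comparison with random links.* This step follows [14, Thm. 5]. For $S\subseteq\mathcal V$, write $\mathcal I_{S,k}=(\mathcal I_{j,k})_{j\in S}$, where the leader's information includes $B$. Then $\mathcal I_{S,k+1}$ is a function of $\mathcal I_{S,k}$ and the outputs $Y_{j,v}$ with $j\in S$.

Fix one such output. Let $W$ consist of $\mathcal I_{S,k}$, any further information sets at step $k$, and any other outputs at that step. The noise and fading of $Y_{j,v}$ are independent of $(B,W,U_{j,v})$. Also, $U_{j,v}$ is a function of $W$ and $\mathcal I_{\mathcal R_{j,v},k}$. Lemma 1, applied conditionally on $W$, gives
$$I(B;W,Y_{j,v})\le(1-\pi_v)\,I(B;W)+\pi_v\,I(B;W,\mathcal I_{\mathcal R_{j,v},k}).\tag{12}$$

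Declare each triple $(j,v,k)$ open independently with probability $\pi_v$. Let $R_{j,k}=2^{v+1}$ for the largest open $v$. Put $R_{j,k}=0$ if none is open or $j\notin\mathcal V$. Removing the outputs one at a time by (12) gives
$$I(B;\mathcal I_{S,k+1})\le\sum_{S'}\Pr(S^+=S')\,I(B;\mathcal I_{S',k}),$$
where
$$S^+=\{i\in\mathcal V:|i-j|\le R_{j,k}\text{ for some }j\in S\}.$$

*Step 3: Iteration.* Start with $S=\{j\}$ at step $t$, and iterate down to step $0$. There, $I(B;\mathcal I_{S,0})$ equals $\ln M$ if $0\in S$ and is zero otherwise.

Hence $I(B;\mathcal I_{j,t})/\ln M$ is at most the probability that a $t$-step path from $j$, in reversed time, reaches the leader. Moreover,
$$\Pr(R_{j,k}>\ell)\le\sum_{v:\,2^{v+1}>\ell}48\Gamma_v\le CP\ell^{-d-\hat\theta}.$$
Lemma 2 with $Q=CP$ completes the proof. ∎

## Appendix D: Proof of Theorem 2(ii)

Use the clipped system without process noise. Let $t_0$ be the least positive integer with $at_0^2>2\varepsilon$, and divide time into windows of $t_0$ steps. In each window, let the leader accelerate by $\pm a$ along the first axis, with an independent fair sign.

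Fix a window. Condition on the past, on the random seed, and on the noise and fading at the leader's receiver. Under either sign, all positions and transmitted signals are then functions of the followers' past receptions. For identical past receptions, only the leader's position and signal can differ between the two signs.

By the chain rule, the two laws of the followers' receptions in this window have relative entropy at most
$$t_0\sum_{j\ne0}\tfrac12\big(2\sqrt P\,c_2|j|^{-\psi/2}\big)^2\le CP,$$
because $\psi>d$.

The two final positions of the leader are more than $2\varepsilon$ apart. The position of a neighboring follower can therefore satisfy (3) for at most one sign.

The Bretagnolle–Huber inequality [19, Lemma 2.6] states that the two error probabilities of any binary test sum to at least $\frac12e^{-D}$, where $D$ is the relative entropy. Thus (3) fails at the end of the window with conditional probability at least $\frac14e^{-CP}$.

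It follows that some deterministic sign sequence gives
$$\Pr(\tau>H)\le\big(1-\tfrac14e^{-CP}\big)^{\lfloor H/t_0\rfloor}.$$
For large $H$, this can be at least $\frac12$ only if $P\ge c\ln H$. ∎

## Appendix E: Proof of Proposition 2

We use induction on $\ell=2^s$. Let $b\in\{\pm1\}$ be the bit. All probability bounds are conditional on the history before the transfer.

Let $u_0$ be a positive integer, fixed in Step 4. Partition $\mathcal A'$ into at most $2^{du_0}$ cubes of side
$$\ell'=\max\{1,2^{-u_0}\ell\},$$
which we call *groups*.

*Step 1: Collecting energy.* For $t$ steps, every $i\in\mathcal A$ transmits $b\sqrt{P/m}$ in every coordinate. For $j\in\mathcal A'$, define the weights
$$\omega_{i,j}=\big(|i-j|/(2\ell)\big)^{\psi/2}\le1.$$
For each step and each coordinate, agent $j$ forms the scalar
$$X=\sum_{i\in\mathcal A}\omega_{i,j}\,y_{j,i}\quad\text{(Model U)},\qquad X=\Big(\sum_{i\in\mathcal A}\omega_{i,j}F_{j,i}\Big)y_j\quad\text{(Model S)}.$$

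Given the history before that step, these scalars are independent across receivers and coordinates. By (4), the conditional mean of $bX$ is a non-random number in $[c_1\mu,c_2\mu]$, where
$$\mu=\sqrt{P/m}\;\ell^d(2\ell)^{-\psi/2}.$$

In Model U, $X$ is Gaussian with variance at most $\ell^d$.

In Model S, the first factor of $X$ has sub-Gaussian norm at most $C\ell^{d/2}$. The second has sub-Gaussian norm at most
$$C\Big(1+\frac Pm\sum_{i\ne j}g_{j,i,k}^2\Big)^{1/2}\le C,$$
because $P\le m$ and $\psi>d$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms, without any independence assumption [20, Lemma 2.7.7]. Hence, conditionally,
$$\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{C\lambda^2\ell^d}\qquad\text{for }|\lambda|\le c\ell^{-d/2}.$$
In this model $\mu\le\ell^{d/2}$, so a small multiple of $\mu\ell^{-d}$ is an admissible value of $\lambda$.

A group forms $N_0=tm(\ell')^d$ scalars. In both models, iterating the conditional bound and applying Chernoff's inequality gives
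$$\Pr\Big(\Big|\sum(X-\mathbb EX)\Big|>\tfrac14c_1N_0\mu\Big)\le2e^{-cN_0\mu^2\ell^{-d}}\le2\exp\big(-c2^{-du_0}tP\ell^{-\theta}\big).$$
Choose $t=\lceil C(u_0)\Lambda\ell^\theta/P\rceil$. Then, with probability at least $1-\frac12e^{-\Lambda}$, no group has such a deviation.

Let $X_j$ be the sum of agent $j$'s scalars divided by $8c_2N_0\mu$, and put $\varrho=c_1/(8c_2)\le\frac18$. On the good event, every group satisfies
$$\tfrac34\varrho\le b\sum_jX_j\le\tfrac18+\tfrac14\varrho.\tag{13}$$

*Step 2: Adding modulo one.* By (13), it suffices for each agent to learn its group's sum modulo one, to within $\varrho/4$. The representative in $[-\frac12,\frac12)$ then has sign $b$. If $s\le u_0$, the groups are single agents and nothing more is needed.

Otherwise, choose an integer $n_0$ with $2^{-n_0}\le\varrho/4$. Run the stages $u=s,s-1,\dots,u_0+1$. At the start of stage $u$, the agents of each cube of side $2^{-u}\ell$ in $\mathcal A'$ share one number modulo one. Initially this number is $X_j$.

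Each cube rounds its number to
$$n_u=n_0+(d+1)(u-u_0)$$
binary digits. It sends these digits to the other $2^d-1$ cubes inside the same cube of twice the side. Each agent then adds the $2^d$ rounded numbers modulo one.

The digits are sent by the induction hypothesis, with parameter $\Lambda+C_1u$. Different parent cubes work in parallel.

A group contains $2^{d(u-u_0)}$ cubes at stage $u$. Its total rounding error is therefore at most
$$\sum_{u>u_0}2^{d(u-u_0)}2^{-n_u}=2^{-n_0}\le\varrho/4.$$

*Step 3: Failure probability.* Put $C_0=4^d(n_0+d+1)$. Stage $u$ has at most $C_0u$ consecutive transfers in each parent cube, and at most $C_0u2^{du}$ transfers altogether. Choose $C_1$ so that
$$\sum_{u\ge1}C_0u2^{du}e^{-C_1u}\le\tfrac12.$$
Step 2 then fails with probability at most $\frac12e^{-\Lambda}$. Neither $C_0$ nor $C_1$ depends on $u_0$.

*Step 4: Duration.* Put $E(\ell,\Lambda)=\Lambda\ell^\vartheta/P+\ell^\nu$. Since $\Lambda\ge1$ and $\vartheta\ge\nu$,
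$$E(2^{-u}\ell,\Lambda+C_1u)\le(1+C_1u)2^{-\nu u}E(\ell,\Lambda).$$
Fix $u_0$ so that
$$\sum_{u>u_0}C_0u(1+C_1u)2^{-\nu u}\le\tfrac12.$$
Step 1 then takes at most $C_2E(\ell,\Lambda)$ steps, for a constant $C_2$. If $t_*\le2C_2E$ for all smaller cubes, then
$$t_*(\ell,\Lambda)\le C_2E(\ell,\Lambda)+\sum_{u=u_0+1}^{s}C_0u\,t_*(2^{-u}\ell,\Lambda+C_1u)\le2C_2E(\ell,\Lambda).$$
This closes the induction and proves (7). ∎

## Appendix F: Proof of Lemma 3

*Bits.* By (2), the leader satisfies
$$\|p_{0,k+1}-2p_{0,k}+p_{0,k-1}\|\le4a.\tag{14}$$
The rounding errors add, so
$$\|q_s(t)-p_{0,t}\|\le\tfrac{\sqrt n}2\,a\sum_{v=1}^sT_v^2\le CaT_s^2.\tag{15}$$
By (14) and (15), the second difference
$$q_s(t)-2q_s(t-T_s)+q_s(t-2T_s)$$
equals $aT_s^2$ times an integer vector of norm at most $C$. Sending this vector conveys the sample.

*References.* The spline (8) is continuously differentiable and starts at rest at the origin. Its acceleration is constant between integer times. It is therefore a trajectory of the noiseless dynamics (2).

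If the samples come from an affine function, then $\zeta_l$ is its value at $(l+\frac12)T_s$, and (8) reproduces the function exactly.

Consider the window $[(l-G-3)T_s,(l+1)T_s]$. By (14) and (15), both the leader's positions and the samples in this window lie within $CaT_s^2$ of one affine function. The construction is linear in the samples, with bounded coefficients. Hence
$$\|\xi_s(k)-p_{0,k}\|\le CaT_s^2,\qquad\|\ddot\xi_s(k)\|\le Ca.\tag{16}$$

Put $f_0(k)=p_{0,k}$. As a function of $|i|$, the reference $f_i(k)$ is piecewise linear. It takes the value $p_{0,k}$ at $0$ and the value $\xi_s(k)$ at $2^{s-1}$. By (16) and $2\beta\le1$, all its slopes are at most
$$\max_{s\ge0}\,CaT_{s+1}^22^{-s}\le CaT_*^2.$$
Consequently,
$$\|f_i-f_j\|\le CaT_*^2|i-j|,\qquad\|f_i-f_0\|\le CaT_*^2|i|^{2\beta},$$
where the second bound follows directly from (16).

*Tracking.* Under (9), a follower's error $e_k=(p_{i,k}-\Delta_i-f_i(k),\ v_{i,k}-\dot f_i(k))$ satisfies $e_0=0$ and
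$$e_{k+1}=\left(\begin{bmatrix}\frac12&\frac14\\-1&-\frac12\end{bmatrix}\otimes I_n\right)e_k+\begin{bmatrix}w^p_{i,k}\\w^v_{i,k}\end{bmatrix}.$$
The square of this matrix is zero. The position error is thus at most $2a$, and the velocity error is at most $3a$. The three stated bounds follow. ∎

## Appendix G: Proof of Theorem 3

*Step 1: Implementing the links.* Put $\bar\ell_s=\max\{1,2^{s-2}\}$. Link $s$ uses cubes of a side $\ell_s\le\bar\ell_s$, and transfers with a parameter $\Lambda_s\ge1$.

Call $|\kappa|$ the *layer* of the cube with index $\kappa$. Shell $\mathcal S_s$ consists of $2^{s-1}/\ell_s$ consecutive layers, and the preceding layer lies in $\mathcal S_{s-1}$.

Each bit is passed outward one layer at a time. A cube receives it from the adjacent cube obtained by lowering all maximal coordinates of its index by one. Each sender serves at most $2^d$ cubes in turn, and different senders work in parallel.

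Link $s$ involves only $\mathcal S_{s-1}\cup\mathcal S_s$. Links with even $s$ use even steps, and links with odd $s$ use odd steps. No agent is then needed by two links at once.

By Lemma 3, one sample requires at most $C(2^s/\ell_s)^d$ transfers, and at most
$$C\,(2^s/\ell_s)\,t_*(\ell_s,\Lambda_s)\tag{17}$$
steps. These constants do not depend on $T_*$.

*Step 2: Meeting the deadlines.* We make (17) at most $C2^{\beta s}$ in each case.

(i) Take $\ell_s=\bar\ell_s$, $\nu=\beta$, and $\Lambda_s=P$. Then $2^s/\ell_s\le4$, and (7) gives $t_*\le C2^{\beta s}$.

(ii) Take $\ell_s=\bar\ell_s$, $\nu=\frac12$, and $\Lambda_s=P2^{-(\theta-1/2)s}\ge1$. Then (7) gives $t_*\le C2^{s/2}$.

(iii) Choose $\nu_0\in(0,\frac14]$ with $2\nu_0\theta<\sigma$. Let $\ell$ be the least power of two that is at least $L^{1/2+2\nu_0}$. Take
$$\ell_s=\min\{\ell,\bar\ell_s\},\qquad\Lambda_s=P\ell^{-\theta}.$$
For large $L$, we have $\Lambda_s\ge PL^{-\theta/2-\sigma}\ge1$.

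If $\bar\ell_s\le\ell$, use (7) with $\nu=\frac12$, which gives $t_*\le C2^{s/2}$. Otherwise use $\nu=\nu_0$. Then (17) is at most
$$C(\nu_0)\,2^s\ell^{\nu_0-1}\le C(\nu_0)\,L^{-\nu_0}2^{s/2}\le2^{s/2}$$
for $L\ge L_0(\sigma)$.

In all cases, a constant $T_*=T_*(n,d,\psi,\beta)$ makes (17) at most $T_s$. Having fixed $T_*$, choose $a_0$ so small that the first bound of Lemma 3 implies (3) whenever $a\le a_0\varepsilon$.

*Step 3: Closing the loop.* Fix a disturbance. Consider an auxiliary system in which every link is fed the correct samples, and the agents move as if every sample had arrived correctly.

The positions in this system are non-random and satisfy (3) at all times. Its gains are therefore non-random and satisfy (4). Proposition 2 applies to every transfer in it.

Drive the actual system with the same noise and fading. By induction on the step, the two systems coincide until a link first delivers a wrong sample. At most $H/T_s$ samples of link $s$ can affect the steps up to $H$. Thus (3) and the bounds of Lemma 3 hold up to step $H$, except with probability
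$$C\sum_{s=1}^J\frac H{T_s}\Big(\frac{2^s}{\ell_s}\Big)^de^{-\Lambda_s}.\tag{18}$$

In case (i), (18) is at most $CHe^{-P}$, because $\sum_s2^{-\beta s}$ converges.

In case (ii), put $\Lambda=PL^{1/2-\theta}\ge1$ and $u=J-s$. Then (18) is at most
$$CHL^{-1/2}\sum_{u\ge0}2^{u/2}\exp\big(-\Lambda2^{(\theta-1/2)u}\big)\le CHL^{-1/2}e^{-\Lambda}.$$

In case (iii), $2^s/\ell_s\le L$, so (18) is at most $CHL^d\exp(-PL^{-\theta/2-\sigma})$. ∎
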